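\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{\textbf{The Optimal Cost of Identifying a Shared Hypothesis\\ from Multiple Noisy Experiments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner can buy labeled samples from $m$ experiments at prices $c_1\ge\dots\ge c_m$. The experiments share a Bayes classifier from a known class, and the labels carry bounded (Massart) noise. For every class and all prices, we determine up to logarithmic factors the budget needed to recover this classifier to accuracy $\eps$ on each experiment. The budget is $\eps^{-1}\sum_j c_j(1+d_j)$, where $d_1\ge d_2\ge\cdots$ are combinatorial dimensions that start at the VC dimension $d$ and vanish beyond the star number. For linear predictors, two-layer neural networks and polynomial kernels, it follows that any fixed level of noise makes joint learning as expensive as learning each experiment separately, up to logarithmic factors. For classes such as parities, noise costs only logarithmic factors. With unit prices, the worst-case sample complexity is $\Theta(md\log(1/\eps)/\eps)$ unless $m$ is exponentially large. At constant accuracy, the best previous lower bound was $\Omega(d+m\sqrt d)$.
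\end{abstract}

\section{Introduction}

One experiment often leaves several hypotheses tied, and further experiments are run to separate them. \citet{guo18} formalized this with $m$ data distributions, a price per sample for each, and a hypothesis that minimizes the risk on all of them. They observed that the experiments identify this hypothesis up to the intersection of their sets of minimizers. They also bounded the average excess risk of a fixed allocation of the budget, and asked for a closer link between the complexity of the class and the prices. However, a small average does not place the learned hypothesis near the intersection. The one experiment that breaks a tie has weight only $1/m$ in the average. Identification calls for accuracy on every experiment.

Accuracy on many distributions has been studied as collaborative or multi-distribution learning. Without noise, $\tilde O((d+m)/\eps)$ adaptively allocated samples suffice for a class of VC dimension $d$, against roughly $md/\eps$ for separate learning \citep{blum17,chen18,nguyen18}. With arbitrary noise, $\tilde O((d+m)/\eps^2)$ samples suffice to minimize the largest of the $m$ risks \citep{haghtalab22,zhang24,peng24}. That objective does not control the excess risk of the less noisy experiments. \citet{hanneke22} and \citet{harding26} study several sources with a single target distribution, the latter under a budget.

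The closest work is by \citet{hanashiro26}. Among other problems, they consider the one studied here, with unit prices: a shared Bayes classifier, bounded noise, and excess risk $\eps$ on each distribution. For a worst-case class and noise bound $0.49$ they prove the lower bound
\begin{equation}\label{eq:hsj}
\Omega\Big(\frac d\eps+m\min\Big\{\frac1{\eps^2},\frac d\eps\Big\}+\frac{m\sqrt d}{\eps}\Big),
\end{equation}
while separate learning uses $\tilde O(md/\eps)$ samples. These differ by a factor of up to $\sqrt d$. They also do not tell which classes benefit from joint learning.

We determine the optimal budget, up to logarithmic factors, for \emph{every} class, every fixed noise bound and all prices. The answer is given by a sequence of dimensions that connects the VC dimension with the star number of \citet{hanneke15}. The upper bound rests on a procedure that recovers the clean labels of a noisy sample with far fewer than $d$ mistakes, by abstaining on a set whose size these dimensions control. We also close the gap above \eqref{eq:hsj} up to a constant factor, and evaluate the budget for several standard classes.

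\section{Preliminaries}

Let $\F\subseteq\{0,1\}^{\X}$ have at least three members and VC dimension $d<\infty$. The usual measurability conditions are assumed. Fix $\eta\in(0,1/2)$ and put $\gamma=1-2\eta$. An \emph{instance} consists of a target $h^*\in\F$ and distributions $\D_1,\dots,\D_m$ on $\X\times\{0,1\}$ that satisfy the bounded noise condition of \citet{massart06}:
\begin{equation}\label{eq:noise}
\D_j\big(y\ne h^*(x)\mid x\big)\le\eta\qquad\text{for all $j$ and almost all $x$.}
\end{equation}
The marginals and the noise rates are unknown and may differ between experiments. Write $\err_j(h)=\D_j(h(x)\ne h^*(x))$. The excess risk of $h$ on $\D_j$ lies between $\gamma\,\err_j(h)$ and $\err_j(h)$. So $h^*$ minimizes every risk, and for fixed $\eta$ our results apply equally to excess risk.

A sample from $\D_j$ costs $c_j$, where $c_1\ge\dots\ge c_m>0$. The learner knows $\F$, $\eta$ and the prices. It buys samples adaptively and outputs a classifier $\hat h$, not necessarily in $\F$. Let $C^*$ be the smallest budget with which some learner achieves
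\[
\P\Big(\max_j\err_j(\hat h)\le\eps\Big)\ge\frac9{10}\qquad\text{on every instance.}
\]

An \emph{$(r,k)$-flower} consists of $r$ disjoint subsets of $\X$ of size $k$, called petals, and a labeling $z$ of their union, with the following property. Every labeling of the union that agrees with $z$ outside a single petal is realized by a member of $\F$. The \emph{petal dimensions} of $\F$ and their inverse are
\[
d_r=\max\{k\ge0:\F\text{ has an $(r,k)$-flower}\},\qquad r(k)=\sup\{r\ge1:d_r\ge k\},
\]
with $\sup\emptyset=0$. Thus $d=d_1\ge d_2\ge\cdots$, and $r(1)$ is the star number.

We use the relative deviation bound of \citet{li01}. Consider a family of events of VC dimension at most $d$, and $\alpha,\eps,\delta\in(0,1/2)$. With probability $1-\delta$, a sample of size $O((d\log(1/\eps)+\log(1/\delta))/(\alpha^2\eps))$ estimates the probability $p$ of every event within $\alpha(p+\eps)$. Apply this with $\alpha=\gamma/16$ to the events $\{h(x)\ne y=h^*(x)\}$ and $\{h(x)=y\ne h^*(x)\}$. For any distribution satisfying \eqref{eq:noise}, the empirical risk $\hat R$ on $O((d\log(1/\eps)+\log(1/\delta))/(\gamma^2\eps))$ samples then satisfies, with probability $1-\delta$,
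\begin{equation}\label{eq:erm}
\hat R(h)-\hat R(h^*)\ge\frac\gamma2\,\err(h)-\frac{\gamma\eps}8\qquad\text{for all }h\in\F.
\end{equation}
In particular, an empirical risk minimizer has $\err\le\eps$. Mixtures of the $\D_j$ also satisfy \eqref{eq:noise}.

\section{Results}

Our main theorem expresses the optimal budget through the quantity
\[
\Phi=\sum_{j=1}^m c_j\,(1+d_j).
\]

\begin{theorem}\label{thm:main}
There are constants $b,B,\eps_0>0$, depending only on $\eta$, such that for every class $\F$, every $m$, all prices and all $\eps\le\eps_0$,
\[
\frac{b}{\log(2m)\log^2(2d)}\cdot\frac{\Phi}{\eps}\;\le\;C^*\;\le\;B\log^6\Big(\frac{2md}{\eps}\Big)\cdot\frac{\Phi}{\eps}.
\]
The lower bound holds even if the budget is imposed only in expectation and the learner may output a different classifier for each experiment.
\end{theorem}

(The two bounds are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.)

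In words, the $j$th most expensive experiment is charged for the $j$th petal dimension. This describes the total cost and not an allocation that could be fixed in advance. A fixed allocation needs $\Omega(d/\eps)$ samples from every experiment, since any one of them could be the only informative one. With unit prices, Theorem~\ref{thm:main} gives the sample complexity
\[
\tilde\Theta\Big(\frac{m+\max_{r\le m}r\,d_r}{\eps}\Big).
\]

We first explain the upper bound. A classifier trained on pooled data is accurate on most experiments, and the difficulty is to tell which. Its empirical risk does not reveal this, because the noise rates are unknown. We therefore recover clean labels for a fresh pooled sample. The standard guarantee allows about $d$ mistakes, all of which could fall in one experiment, so we need to make far fewer. The combinatorial step says that a Hamming ball in $\F$ has small VC dimension once a few points are erased.

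\begin{lemma}\label{lem:erase}
Let $(x_i)_{i\in S}$ be points of $\X$, with repetitions allowed, and let $\Lambda\ge1$ satisfy $|S|<2^\Lambda$. Let $H\subseteq\{0,1\}^S$ be a set of patterns realized by $\F$, all within Hamming distance $\ell$ of some $z\in\{0,1\}^S$. For each integer $1\le k\le\ell$ there is a set $U\subseteq S$ with
\[
|U|\le500\,\ell\,\Lambda\,r(k)
\]
such that the restriction of $H$ to $S\setminus U$ has VC dimension less than $10k$.
\end{lemma}

(The proof is in Appendix~\ref{app:erase}.)

After the erasure, the noisy labels locate the target in a ball of half the radius, and the lemma can be applied again. This repeated halving was suggested by the fragmentation arguments of \citet{alweiss21} and \citet{park24}, although we use none of their results. It yields a trade-off between mistakes and abstentions, related to selective classification \citep{rivest88,elyaniv10}.

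\begin{theorem}\label{thm:decode}
Let $x_1,\dots,x_N\in\X$ and $h^*\in\F$, and let $y_1,\dots,y_N$ be independent labels with $\P(y_i\ne h^*(x_i))\le\eta$. Let $k,\Lambda\ge1$ be integers with $N<2^\Lambda$, and suppose that $k'r(k')\le\sigma$ for all $k'\ge k$. Put $M=\lceil100\Lambda^2/\gamma^2\rceil$. There is a randomized procedure with the following properties.
\begin{enumerate}
\item It selects a test set $Z$ that contains each index independently with probability $1/2$, independently of the data.
\item It abstains on a set $U$ of at most $500M\Lambda^2\sigma$ indices, and outputs labels $z_i$ for $i\in Z\setminus U$.
\item With probability at least $1-2^{-\Lambda}$, at most $Mk$ of these labels differ from $h^*(x_i)$.
\end{enumerate}
\end{theorem}

(The proof is in Appendix~\ref{app:decode}.)

For the lower bound we give each experiment its own petal. The target may deviate from $z$ on any one petal, so the learner has to inspect all of them. Hiding a testing problem in one distribution is also the approach of \citet{hanashiro26}. We use it in the following form.

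\begin{lemma}\label{lem:one}
Under $\P_0$, let $\D_1,\dots,\D_m$ be drawn independently from given priors. Let $\P_j$ be obtained by changing only the prior of $\D_j$. Suppose that the two resulting laws of $n$ samples from experiment $j$ have total variation distance at most $\tau$. Let $N_j$ be the number of samples that a learner buys from experiment $j$. For every event $\mathcal E$ determined by its output,
\[
\P_0(N_j>n)\ge\P_0(\mathcal E)-\P_j(\mathcal E)-\tau.
\]
\end{lemma}

\begin{proof}
The event $\mathcal E\cap\{N_j\le n\}$ is determined by the first $n$ samples of experiment $j$, the samples of the other experiments, and the learner's coins. Hence $\P_0(\mathcal E)-\P_0(N_j>n)\le\P_0(\mathcal E,N_j\le n)\le\P_j(\mathcal E)+\tau$.
\end{proof}

To hide a deviation on a petal of size $k$ from nearly $k/\eps$ samples, we randomize the masses of its points and match moments. This technique comes from lower bounds for support size estimation \citep{wu19}.

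\begin{lemma}\label{lem:moments}
For every integer $L\ge1$ there are distributions $\nu_0$ on $[1,4L^2]$ and $\nu_1$ on $\{0\}\cup[1,4L^2]$ whose moments agree up to order $L+1$, whose common mean is at most $21$, and with $\nu_1(\{0\})\ge1/11$.
\end{lemma}

(The proof is in Appendix~\ref{app:moments}.)

For the hardest classes, the logarithmic gaps in Theorem~\ref{thm:main} can be removed.

\begin{theorem}\label{thm:worst}
There are absolute constants $b,B>0$ such that the following holds. For each $d\ge1$ there is a class of VC dimension $d$ for which, for all $m$, all prices, all $\eta\in(0,1/2)$ and all $\eps\le\eta/10^4$,
\[
C^*\ge b\,\eta\,\frac{d\log(1/\eps)}{\gamma^2\eps}\sum_{j=1}^mc_j.
\]
In the same range, every class of VC dimension $d$ satisfies
\[
C^*\le B\,\frac{d\log(1/\eps)+\log m}{\gamma^2\eps}\sum_{j=1}^mc_j.
\]
The lower bound again allows an expected budget and a separate output for each experiment.
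\end{theorem}

(The proof is in Appendix~\ref{app:worst}.)

The two bounds match when $\eta$ is bounded away from zero and $\log m=O(d\log(1/\eps))$. Separate learning is then optimal up to a constant factor, which closes the gap above \eqref{eq:hsj}.

Theorem~\ref{thm:worst} also settles the worst case for classification under the weaker assumption of \citet{guo18}, that $h^*$ minimizes every risk. Suppose we ask for a small excess risk $\alpha$ on each experiment. Taking $\eps$ to be a small constant and $\gamma=\alpha/\eps$ gives the lower bound $\Omega(d\alpha^{-2}\sum_jc_j)$. By uniform convergence, minimizing the largest empirical excess risk achieves $O((d+\log m)\alpha^{-2}\sum_jc_j)$.

\begin{table}[t]
\centering
\caption{Optimal budgets for a fixed noise bound, up to logarithmic factors}
\label{tab}
\begin{tabular}{lll}
\toprule
Class & Petal dimension $d_r$ & $\eps\,C^*$\\
\midrule
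Linear predictors on $\mathbb R^l$ & $\Theta(l)$ & $l\sum_jc_j$\\
Two-layer networks of width $W$ on $\mathbb R^l$ & $\tilde\Theta(Wl)$ & $Wl\sum_jc_j$\\
Polynomial kernel of degree $s$ on $\mathbb R^l$ & $\Theta\big(\binom{l+s}{s}\big)$ & $\binom{l+s}{s}\sum_jc_j$\\
Parities on $d$ bits; all labelings of $d$ points & $\lfloor d/r\rfloor$ & $c_1d+\sum_jc_j$\\
At most $s$ positives among $u$ points & $\min\{s,\lfloor u/r\rfloor\}$ & $\sum_jc_j(1+\min\{s,u/j\})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples}

By Theorem~\ref{thm:main}, it is enough to compute petal dimensions. Table~\ref{tab} lists the results.

\subsection{Classes for Which Joint Learning Helps}

Splitting a shattered set into $r$ parts shows that $d_r\ge\lfloor d/r\rfloor$. Splitting petals into single points shows that $r\,d_r\le r(1)$. The star number $r(1)$ equals $d$ for the class of all labelings of $d$ points. It also equals $d$ for parities on $\mathbb F_2^d$, because points whose labels can be flipped one at a time are linearly independent. For both classes,
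\[
C^*=\tilde\Theta\Big(\frac{c_1d+\sum_jc_j}{\eps}\Big).
\]
The dimension is paid for only once, as it is without noise.

Intermediate behavior also occurs. For labelings of $u$ points with at most $s\le u$ positives, the choice $z=0$ gives $d_r=\min\{s,\lfloor u/r\rfloor\}$. The $\lfloor u/s\rfloor$ most expensive experiments are charged in full, and the later charges decay harmonically.

\subsection{Classes for Which It Does Not}

In each case below, a real function $g$ defines the classifier $\mathbf 1\{g>0\}$. We take $z=0$, and $K$ denotes a sufficiently large number.

\paragraph{Linear Predictors.} Let $l\ge3$ and consider affine functions on $\mathbb R^l$, so that $d=l+1$. Take distinct unit vectors $p_1,\dots,p_r\in\mathbb R^2$ and a set $V\subset\mathbb R^{l-2}$ of $l-1$ affinely independent points. The petals are $\{p_i\}\times V$. If $g$ is affine on $\mathbb R^{l-2}$, then $(p,x)\mapsto g(x)-K(1-\langle p,p_i\rangle)$ equals $g$ on petal $i$ and is negative on the other petals. Hence $d_r\ge l-1$ for every $r$.

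\paragraph{Two-Layer Neural Networks.} Consider $W\ge4$ hidden ReLU units with biases on $\mathbb R^l$, where $l\ge2$. Place petal $i$ in the hyperplane $x_l=i$, and use two units to subtract $K|x_l-i|$. Then $d_r$ is at least the VC dimension of networks with $W-2$ units on $\mathbb R^{l-1}$. This is $\Omega(Wl)$ by \citet{baum88}, since two ReLU units simulate a threshold unit on a finite set. Also $d=O(Wl\log(Wl))$ \citep{bartlett19}.

\paragraph{Kernel Methods.} The inhomogeneous polynomial kernel of degree $s$, where $2\le s\le l$, generates all polynomials of degree at most $s$. Thus $d=\binom{l+s}{s}$. Placing petal $i$ in $x_l=i$ and subtracting $K(x_l-i)^2$ gives $d_r\ge\binom{l-1+s}{s}\ge d/2$.

\section{Concluding Remarks}

Under bounded noise, the petal dimensions determine how much experiments with a common target can help one another. Three questions remain. Our learner searches over patterns of $\F$ and outputs a majority vote, and we do not know when the same budget is attainable efficiently or with an output in $\F$. The logarithmic factors in Theorem~\ref{thm:main} have not been optimized. Finally, without a noise bound we have determined the budget only for worst-case classes, and a characterization for each class is open.

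\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma~\ref{lem:erase}}\label{app:erase}

\begin{proof}
Take a maximal family $V_1,\dots,V_R$ of disjoint subsets of $S$ of size $10k$, each shattered by $H$. Let $U$ be their union. By maximality, $H$ has VC dimension less than $10k$ on $S\setminus U$. It remains to bound $|U|=10kR$, and we may assume $R\ge1$. For each $i$, fix $2^{10k}$ \emph{witnesses} in $H$, one for each pattern on $V_i$.

Put $s=k/(4\Lambda)$ and $q=s/(4\ell)\le1$. Select each $i\in[R]$ independently with probability $q$. The \emph{spill} of a witness for $V_i$ is the set of indices at which it differs from $z$ in the selected sets other than $V_i$. Its expected size is at most $q\ell=s/4$, so its size exceeds $s$ with probability at most $1/4$.

Call $i$ \emph{good} if at least half of its witnesses have spill of size at most $s$. By Markov's inequality, $i$ is good with probability at least $1/2$. This event does not depend on whether $i$ is selected. We can therefore fix a selection for which the set $J$ of good selected indices has $|J|\ge qR/2$.

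There are at most $(|S|+1)^s\le2^{k/4}$ subsets of $S$ of size at most $s$. So for each $i\in J$, at least $2^{10k-1-k/4}\ge2^{8k}$ witnesses have the same spill $T_i$, with $|T_i|\le s$. Their patterns on $V_i$ are distinct, and
\[
\sum_{t\le2k}\binom{10k}{t}\le(5e)^{2k}<2^{8k}.
\]
By the Sauer--Shelah lemma, these witnesses shatter a set $V_i'\subseteq V_i$ of size $2k$.

Let $T=\bigcup_{i\in J}T_i$, so that $|T|\le|J|k/4$. The sets $V_i'$ are disjoint, so at most $|J|/4$ of them meet $T$ in more than $k$ indices. For each other $i\in J$, choose $P_i\subseteq V_i'\setminus T$ of size $k$. Every pattern on $P_i$ is realized by a witness with spill $T_i$. Such a witness agrees with $z$ on all the other sets $P_{i'}$.

In particular, the label of each index in $\bigcup_iP_i$ can be flipped alone. These indices therefore carry distinct points of $\X$, and the sets $P_i$ are the petals of a flower. Hence
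\[
r(k)\ge\frac34|J|\ge\frac{3kR}{128\,\ell\Lambda},
\]
which gives $10kR\le500\,\ell\Lambda\,r(k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:decode}}\label{app:decode}

\begin{proof}
Give each index an independent color. Each color $t\in\{0,\dots,\Lambda-1\}$ has probability $1/(2\Lambda)$. With the remaining probability $1/2$, the index is put in $Z$. Let $k_t=2^{\Lambda-t}k$ and $\ell_t=Mk_t$. Start with $S_0=[N]$ and an arbitrary pattern $z^0$. Round $t=0,\dots,\Lambda-1$ has three steps.
\begin{enumerate}
\item Let $H_t$ be the set of patterns of $\F$ on $S_t$ within distance $\ell_t$ of $z^t$. Obtain $U_t\subseteq S_t$ from Lemma~\ref{lem:erase} with parameters $\ell_t$ and $k_t$.
\item Among the restrictions of $H_t$ to $S_t\setminus U_t$, choose one that disagrees least with the observed labels of color $t$. If $H_t$ is empty, choose any pattern.
\item Let $S_{t+1}$ be $S_t\setminus U_t$ with the indices of color $t$ removed. Let $z^{t+1}$ be the chosen pattern restricted to $S_{t+1}$.
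\end{enumerate}
Output $U=\bigcup_tU_t$ and the pattern $z^\Lambda$ on $S_\Lambda=Z\setminus U$. Since $|U_t|\le500M\Lambda\,k_tr(k_t)\le500M\Lambda\sigma$, the bound on $|U|$ holds.

We show by induction that, with high probability, $h^*$ is within distance $\ell_t$ of $z^t$ on $S_t$. This holds for $t=0$ because $\ell_0>N$. Condition on the sets of indices with colors $0,\dots,t-1$ and on their labels, and assume the claim for $t$. Then $S_t$, $H_t$ and $U_t$ are fixed, and $H_t$ contains the pattern of $h^*$. Each index of $S_t$ has color $t$ independently with probability at least $1/(2\Lambda)$. The labels in $S_t$ retain their original independent laws.

Fix a candidate in step 2 that differs from $h^*$ at more than $\ell_t/2$ indices of $S_t\setminus U_t$. Let $X$ be its number of disagreements with the labels of color $t$, minus that of $h^*$. Put $\theta=\frac12\ln\frac{1-\eta}{\eta}$. An index of color $t$ where the two patterns differ contributes to $\E e^{-\theta X}$ a factor of at most
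\[
(1-\eta)e^{-\theta}+\eta e^{\theta}=\sqrt{1-\gamma^2}\le1-\gamma^2/2.
\]
Averaging over the colors gives
\[
\P(X\le0)\le\Big(1-\frac{\gamma^2}{4\Lambda}\Big)^{\ell_t/2}\le e^{-12.5\,k_t\Lambda}.
\]
By Lemma~\ref{lem:erase} and the Sauer--Shelah lemma, there are at most $(N+1)^{10k_t}\le e^{7k_t\Lambda}$ candidates. So, except with probability $e^{-5\Lambda}$, the chosen pattern is within distance $\ell_t/2=\ell_{t+1}$ of $h^*$. The total failure probability is at most $\Lambda e^{-5\Lambda}\le2^{-\Lambda}$, and $\ell_\Lambda=Mk$.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}

\begin{proof}
Let $B_1$ be a large absolute constant. Put $\Lambda=\lceil B_0\log(2md/\eps)\rceil$, where $B_0$ is large in terms of $\eta$ and $B_1$, and let $M=\lceil100\Lambda^2/\gamma^2\rceil$. We first find a classifier $f_j$ with $\err_j(f_j)\le\eps$ for each $j$, and then combine these classifiers.

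\paragraph{Groups.} For each power of two $a\le m$, we treat the experiments $j$ with $a\le j<2a$ as one group. There are at most $a$ of them, and their prices are at most $c_a$. Define
\[
\sigma=\max_{r\le a}r\,d_r,\qquad k=\lfloor\sigma/a\rfloor+1,\qquad N_0=\big\lceil B_1M\Lambda^2(a+\sigma)/\eps\big\rceil.
\]
If $k'\ge k$ then $k'>d_a$. Hence $r(k')<a$ and $k'r(k')\le\sigma$, as Theorem~\ref{thm:decode} requires. Also $d\le\sigma\le md$, so $2N_0<2^\Lambda$ by the choice of $B_0$.

\paragraph{One round.} As in \citet{blum17}, we keep a set $A$ of unfinished experiments in the group and halve it in each round. Let $f$ be an empirical risk minimizer on $N_0$ samples from the uniform mixture over $A$. By \eqref{eq:erm}, except with probability $2^{-\Lambda}$,
\begin{equation}\label{eq:avg}
\frac1{|A|}\sum_{j\in A}\err_j(f)\le\frac\eps{100}.
\end{equation}
Next draw $n=\lceil N_0/|A|\rceil$ fresh samples from each $j\in A$. Their total number is $N=n|A|\le2N_0$, and
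\begin{equation}\label{eq:n}
\eps n\ge B_1M\Lambda^2(a+\sigma)/a\ge B_1M\Lambda^2k.
\end{equation}
Apply Theorem~\ref{thm:decode} to all $N$ samples, conditionally on their points, and suppose that it succeeds. Let $u_j$ count the test indices from experiment $j$ that lie in $U$ or have $z_i\ne f(x_i)$. If $u_j\le\eps n/8$, set $f_j=f$ and remove $j$ from $A$.

Let $e_j$ count the test indices from experiment $j$ with $f(x_i)\ne h^*(x_i)$. Given $f$, the $e_j$ are independent binomials with parameters $n$ and $\err_j(f)/2$. A removed experiment has $e_j\le u_j+Mk\le\eps n/4$, by \eqref{eq:n}. If $\err_j(f)>\eps$, the Chernoff bound gives $\P(e_j\le\eps n/4)\le e^{-\eps n/16}\le2^{-\Lambda}$. Outside these events, every removed experiment has $\err_j(f_j)\le\eps$.

By \eqref{eq:avg} and the Chernoff bound, $\sum_je_j\le\eps N/100$ except with probability $e^{-\eps N/600}\le2^{-\Lambda}$. In that case
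\[
\sum_{j\in A}u_j\le|U|+Mk+\sum_{j\in A}e_j\le501M\Lambda^2(a+\sigma)+\frac{\eps N}{100}\le\frac{\eps n|A|}{16}.
\]
So at least half of $A$ is removed.

\paragraph{Cost.} We allow $\log_2(2a)$ rounds for the group, which empties $A$ unless a failure occurs. Each round costs at most $3c_aN_0$. Since prices and petal dimensions are nonincreasing, $ac_a\le\sum_jc_j$ and $c_a\,r\,d_r\le\sum_{j\le r}c_jd_j$ for $r\le a$. Thus $c_a(a+\sigma)\le\Phi$, and a round costs $O(\gamma^{-2}\Lambda^4\Phi/\eps)$. There are $O(\log^2(2m))$ rounds over all groups, so the total cost is $O(\gamma^{-2}\Lambda^6\Phi/\eps)$.

\paragraph{A single classifier.} We use the multiplicative weights scheme of \citet{chen18} and \citet{nguyen18}, with the $f_j$ supplying the labels for testing. Start with unit weights on the $m$ experiments and run $T=\lceil6\log_2(2m)\rceil$ iterations.

In iteration $t$, use \eqref{eq:erm} to learn $g_t$ with error at most $\eps/20$ on the weighted mixture. Draw $\lceil B_1\Lambda/\eps\rceil$ fresh points from each experiment. Flag $j$ if $g_t$ and $f_j$ disagree on more than a $3\eps$ fraction of its points, and double the weights of the flagged experiments.

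By the Chernoff bound, except with probability $2^{-\Lambda}$ for each $j$, experiment $j$ is unflagged if $\D_j(g_t\ne f_j)\le2\eps$ and flagged if $\D_j(g_t\ne f_j)>4\eps$. Flagged experiments then have $\err_j(g_t)>\eps$, so they carry at most $1/20$ of the weight. Unflagged experiments have $\err_j(g_t)\le5\eps$.

The final total weight is at most $m(1.05)^T$. Hence each experiment is flagged at most $\log_2m+T\log_21.05\le T/4$ times. Let $\hat h$ be the majority vote of $g_1,\dots,g_T$. Wherever $\hat h\ne h^*$, at least $T/4$ classifiers from iterations that did not flag $j$ are wrong. Markov's inequality gives $\err_j(\hat h)\le20\eps$.

These iterations cost $O(\gamma^{-2}\Lambda^2(c_1d+\sum_jc_j)/\eps)$, and $c_1d+\sum_jc_j\le\Phi$. The whole algorithm has $O(m\log^2(2m))$ failure events, each of probability at most $2^{-\Lambda}$. Their total probability is below $1/10$. Replacing $\eps$ by $\eps/20$ completes the proof.
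\end{proof}

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

\begin{proof}
Take the $L+2$ nodes $\{1,2\}\cup\{4i^2:1\le i\le L\}$. By Lagrange interpolation, every polynomial $p$ of degree at most $L+1$ satisfies
\[
p(0)=\sum_t\lambda_t\,p(t),\qquad\lambda_t=\prod_{t'\ne t}\frac{t'}{t'-t},
\]
where $t$ and $t'$ range over the nodes. Using $\prod_i(1-a_i)\ge1-\sum_ia_i$, we get
\[
|\lambda_1|=2\prod_i\Big(1-\frac1{4i^2}\Big)^{-1}\le4,\qquad|\lambda_2|=\prod_i\Big(1-\frac1{2i^2}\Big)^{-1}\le6.
\]
For the other nodes,
\[
|\lambda_{4i^2}|=\frac{2}{(4i^2-1)(4i^2-2)}\cdot\frac{2\,(L!)^2}{(L-i)!\,(L+i)!}\le\frac{2}{3i^4}.
\]
Hence $\sum_t|\lambda_t|\le11$ and $\sum_tt|\lambda_t|\le21$. Let $\lambda^+$ and $\lambda^-$ be the positive and negative parts of the signed measure $\sum_t\lambda_t\delta_t$. The case $p=1$ shows that $\lambda^+$ and $\delta_0+\lambda^-$ have the same mass $w\in[1,11]$. Take $\nu_0=\lambda^+/w$ and $\nu_1=(\delta_0+\lambda^-)/w$.
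\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

\begin{proof}
Let $\eps\le\eta/220000$. Fix a learner that succeeds with probability $9/10$ and has expected cost at most $C$ on every instance. Let $\hat h_j$ be its output for experiment $j$.

\paragraph{Every experiment must be sampled.} Since $|\F|\ge3$, two hypotheses agree at some point $x_0$ and differ at some point $x_1$. Under $\P_0$, let every experiment return $x_0$ with their common label. Choose $y_j$ such that $\mathcal E=\{\hat h_j(x_1)=y_j\}$ has $\P_0(\mathcal E)\ge1/2$. Under $\P_j$, move mass $2\eps$ of experiment $j$ to $(x_1,1-y_j)$. This is a valid instance, so $\P_j(\mathcal E)\le1/10$. Lemma~\ref{lem:one} with $n=\lfloor1/(20\eps)\rfloor$ and $\tau=1/10$ gives $\P_0(N_j>n)\ge3/10$. Therefore
\begin{equation}\label{eq:base}
C\ge\frac{3}{200\,\eps}\sum_jc_j.
\end{equation}

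\paragraph{Instances on a flower.} Fix $r\le m$ and suppose that $k=d_r-1$ exceeds a large absolute constant. Take an $(r,k+1)$-flower with labeling $z$. In each petal, call one point the anchor and the other $k$ points ordinary. Put
\[
L=\lceil\log_2k\rceil,\qquad v=\frac1{4L^2},\qquad\mu=\frac{\eta vk}{100\,\eps}\ge2200\,vk.
\]
Let $\nu$ be one of the distributions in Lemma~\ref{lem:moments}. We define a random distribution on a petal. Draw $t_x\sim\nu$ independently for its ordinary points, and assign the following rates:
\begin{itemize}
\item rate $vt_x$ to $(x,z(x))$ and rate $\eta v$ to $(x,1-z(x))$, for each ordinary point $x$;
\item rate $\mu$ to the anchor with its label under $z$.
\end{itemize}
Normalize the rates to obtain a probability distribution.

Under $\P_0$, each experiment $j\le r$ uses petal $j$ with $\nu=\nu_0$, independently. The other experiments return a fixed anchor with its label under $z$. Since $t_x\ge1$, condition \eqref{eq:noise} holds for a target that realizes $z$.

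Under $\P_j$, experiment $j$ uses $\nu_1$ instead. Its points with $t_x=0$ have the noiseless label $1-z(x)$. By the flower property, some member of $\F$ differs from $z$ on the flower exactly at those points. With this target, \eqref{eq:noise} again holds for all experiments.

\paragraph{The samples are nearly indistinguishable.} Consider independent Poisson counts with the rates of experiment $j$. Only the counts of the ordinary pairs $(x,z(x))$ have different laws under $\P_0$ and $\P_j$. Their rates $vt_x$ lie in $[0,1]$ and have equal moments up to order $L+1$. By the expansion
\[
\frac{e^{-\lambda}\lambda^a}{a!}=\sum_{s\ge a}\frac{(-1)^{s-a}\lambda^s}{a!\,(s-a)!},
\]
the two laws of one count have $\ell_1$ distance at most $\sum_{s>L+1}2^s/s!\le e^84^{-L}\le e^8/k^2$. The counts are independent, so their joint laws have total variation distance at most $e^8/k\le0.01$.

List the counted pairs in random order. Given the rates, this list is an i.i.d.\ sample from $\D_j$ of an independent Poisson length with mean at least $\mu$. The length is less than $n=\lfloor\mu/2\rfloor$ with probability at most $e^{-\mu/8}\le0.01$, because $\mu\ge550k/L^2$. Hence the two laws of $n$ samples have total variation distance at most $0.03$.

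\paragraph{The output distinguishes them.} Under either prior, the total rate of the ordinary points has mean at most $22vk$. So it is at most $\mu$ with probability at least $0.99$. Each ordinary point then has mass at least $\eta v/(2\mu)=50\eps/k$, and a classifier with $\err_j\le\eps$ mislabels at most $k/50$ of them.

Let $\mathcal E$ be the event that $\hat h_j$ differs from $z$ on at most $k/50$ ordinary points of petal $j$. Then $\P_0(\mathcal E)\ge0.89$. Under $\P_j$, at least $k/22$ points have $t_x=0$, except with probability $e^{-k/88}\le0.01$. Since $k/22-k/50>k/50$, we get $\P_j(\mathcal E)\le0.12$. Lemma~\ref{lem:one} now gives $\P_0(N_j>n)\ge1/2$ for every $j\le r$. Therefore
\begin{equation}\label{eq:flower}
C\ge\frac\mu4\sum_{j\le r}c_j=\Omega\Big(\frac{\eta\,r\,c_r\,d_r}{\eps\log^2(2d)}\Big).
\end{equation}
If $d_r$ is bounded by an absolute constant, the same final bound on $C$ follows from \eqref{eq:base}. It thus holds for all $r\le m$. Finally,
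\[
\sum_{j=1}^mc_jd_j=\sum_{j=1}^m\frac{j\,c_jd_j}{j}\le(1+\ln m)\max_{r\le m}r\,c_r\,d_r.
\]
Combining this with \eqref{eq:base} and \eqref{eq:flower} proves the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}\label{app:worst}

\begin{proof}
For the upper bound, buy enough samples from each experiment for \eqref{eq:erm} to hold with $\delta=1/(10m)$. With probability $9/10$, the target $h^*$ is within $\gamma\eps/8$ of the smallest empirical risk on every experiment. Output any $\hat h\in\F$ with this property. By \eqref{eq:erm}, $\err_j(\hat h)\le\eps/2$ for all $j$.

For the lower bound, let $\X$ be a disjoint union of blocks, with one copy of $\mathbb F_q^d\times\mathbb F_q$ for each prime $q$ and each integer $j\ge1$. The class $\F$ contains the zero function. For each block and each $w\in\mathbb F_q^d$, it also contains the function $h_w(a,t)=\mathbf 1\{\langle w,a\rangle=t\}$ on that block, extended by zero.

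The points $(a,0)$ with $a$ in the standard basis are shattered. Conversely, a shattered set of size at least two lies in one block. Comparing the all-ones pattern with the patterns that have a single zero shows that its vectors $a$ are linearly independent. Thus the VC dimension is $d$.

Choose a prime $q\in[1/(6\eps),1/(3\eps)]$. Under $\P_0$, experiment $j$ draws $x$ uniformly from block $(q,j)$ and sets $y=1$ with probability $\eta$. The target is zero. Under $\P_j$, draw $w$ uniformly from $\mathbb F_q^d$ and change experiment $j$ to
\[
\P(y=1\mid x)=\eta+\gamma\phi_w(x),\qquad\phi_w=\frac{q\,h_w-1}{q-1}.
\]
This probability is $1-\eta$ where $h_w=1$, and $\eta-\gamma/(q-1)\in[0,\eta]$ elsewhere in the block. So \eqref{eq:noise} holds for all experiments with target $h_w$.

On the block, $\E h_w=1/q$ and $\E h_wh_{w'}=1/q^2$ for $w\ne w'$. Hence $\E\phi_w\phi_{w'}=\mathbf 1\{w=w'\}/(q-1)$. The $\chi^2$ divergence of the law of $n$ samples under $\P_j$ from their law under $\P_0$ is
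\[
\E_{w,w'}\Big(1+\frac{\gamma^2\,\E\phi_w\phi_{w'}}{\eta(1-\eta)}\Big)^n-1\le q^{-d}\exp\Big(\frac{n\gamma^2}{(q-1)\eta(1-\eta)}\Big).
\]
For $n=\lfloor\eta(1-\eta)(q-1)\,d\ln q/(2\gamma^2)\rfloor$, this is at most $q^{-d/2}$. The total variation distance is then at most $\frac12q^{-1/4}\le1/10$.

Let $\mathcal E$ be the event that $\hat h_j=1$ on at most an $\eps$ fraction of block $(q,j)$. Then $\P_0(\mathcal E)\ge9/10$. Since $1/q\ge3\eps$, we also have $\P_j(\mathcal E)\le1/10$. By Lemma~\ref{lem:one}, $\P_0(N_j>n)\ge7/10$ for every $j$. The expected cost under $\P_0$ is therefore at least $\frac7{10}(n+1)\sum_jc_j$, which is the stated bound.
\end{proof}

\end{document}
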